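# An Almost-Sure Regret Lower Bound for u-Adaptive Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heavy-tailed bandits of Bubeck et al. [2013], each reward has an absolute moment of order $1+\epsilon$ that is at most $u$, where $\epsilon\in(0,1]$. Let $q=(1+\epsilon)/\epsilon$. Suppose that a strategy guarantees expected regret $u^{1/(1+\epsilon)}\Phi(T)$ without knowing $u$, and that $\Phi(T)=o(T)$. Its *expected* regret is known to be at least of order $L(T)=(T/\Phi(T))^q$ on every instance with a suboptimal arm. We determine how much of this price is paid on a single run.

Let $r(T)$ be the pseudo-regret divided by the sum of the gaps. We prove that $\mathbb P(r(T)\le xL(T))\le(eqx)^{1/q}+o(1)$. For attainable $\Phi$ with $\Phi(T)$ nondecreasing and $\Phi(T)/T$ nonincreasing, an integral test decides exactly which nondecreasing functions bound $r$ from below almost surely, for all such strategies. In particular, $L/(\ln L)^\kappa$ does so if and only if $\kappa>q$. If also $\Phi(T)/T^{q/(q+1)}\to\infty$, the probability bound is sharp, and we identify all subsequential limit laws of $r/L$. The matching strategies are randomized, know $\epsilon$, and meet $\Phi$ up to a factor $1+o(1)$.

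## 1 Preliminaries

This section fixes the model and the two objects that we compare: the worst-case expected regret of a strategy, and the random regret of one run.

An *instance* is a tuple $\underline\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathbb R$, with $K\ge2$. The $l$-th pull of arm $i$ returns $X_{i,l}\sim\nu_i$, and all rewards are independent. Fix $\epsilon\in(0,1]$ and put
$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}\ge2,\qquad \sigma=\sigma(\underline\nu)=\max_i\big(\mathbb E|X_{i,1}|^p\big)^{1/p}.$$
We only consider instances with $\sigma<\infty$. The smallest valid moment bound is then $u=\sigma^p$.

A strategy chooses the arm $I_t$ from past observations and internal randomness. It may know $K$ and $\epsilon$, but it knows neither $u$ nor the horizon. Let $\mu_i$ be the means, $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $D=\sum_i\Delta_i$. Let $N_i(t)$ count the pulls of arm $i$ up to round $t$. The expected regret is $R_T(\underline\nu)=\sum_i\Delta_i\mathbb E[N_i(T)]$. The symbols $c_q,C_q$ denote positive constants that depend only on $q$.

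Genalti and Metelli [n.d.], adapting an argument of Hadiji and Stoltz [2020], proved that a guarantee $R_T\le\sigma\Phi(T)$ with $\Phi(T)=o(T)$ forces $R_T$ to be at least of order $D(T/\Phi(T))^q$. Genalti and Metelli [2026] match this order up to logarithms when the horizon is known, and also treat unknown $\epsilon$. Do and Nguyen [2026] characterize the reward laws for which adaptation has no polynomial cost. These lower bounds concern expectations, so they leave open whether the regret can be small on most runs.

The distinction matters. Without a worst-case requirement, the almost-sure regret can grow arbitrarily slowly [Cowan and Katehakis, 2020], although the expected regret cannot be logarithmic on all instances [Ashutosh et al., 2021]. In parametric models, the lower bound of Lai and Robbins [1985] holds in probability. Fan and Glynn [2022] and Gupta et al. [2026] give almost-sure results for particular algorithms. We know of no earlier sample-path form of the trade-off above.

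**Definition 1.1** (Distribution-free rate)**.** Let $W(T)=\sup_{\underline\nu:\,\sigma>0}R_T(\underline\nu)/\sigma(\underline\nu)$. A strategy *has rate* $\Phi:\mathbb N\to(0,\infty)$ if $\limsup_T W(T)/\Phi(T)\le1$. We call $\Phi$ *regular* if it is nondecreasing and $\Phi(T)/T$ is nonincreasing with limit $0$. We write $L(T)=(T/\Phi(T))^q$.

Every moment-free distribution-free bound $\Phi_{free}$ of Genalti and Metelli [n.d.] is a rate in this sense.

**Definition 1.2** (Schedules and the regret process)**.** A *schedule* is a random nondecreasing sequence $n=(n(t))_{t\ge1}$ in $[0,\infty]$, with $n(t)=0$ for $t\le0$. We set
$$\Lambda_T(n)=\sup_{0<\beta<1}\ \beta^{1/q}\sum_{t=1}^T\mathbb E\big[(1-\beta)^{n(t)}\big],\qquad \Psi_T(n)=\max\big\{\Lambda_T(n),\ 2(K-1)\mathbb E[n(T)]\big\}.$$
On an instance with $D>0$, the *regret process* is the schedule $r(t)=D^{-1}\sum_i\Delta_iN_i(t)$. Thus $R_T=D\,\mathbb E[r(T)]$.

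We will use three elementary facts. For $y>0$, the choice $\beta=1/(1+qy)$ satisfies $(1-\beta)^y\ge e^{-1/q}$, so
$$\sum_{t\le T}\mathbb P(n(t)\le y)\le\big(e(1+qy)\big)^{1/q}\Lambda_T(n).\tag{1}$$
Take $y=T^{q/(q+1)}$. Either $\mathbb E[n(T)]\ge y/2$, or the left side of (1) is at least $T/2$ by Markov's inequality. In both cases
$$\Psi_T(n)\ge c_qT^{q/(q+1)}.\tag{2}$$
Finally, $\Lambda_T(\min\{n,n'\})\le\Lambda_T(n)+\Lambda_T(n')$.

## 2 Lower Bound

The alternative instances are the rare-reward mixtures of Bubeck et al. [2013], Hadiji and Stoltz [2020] and Genalti and Metelli [n.d.]. Instead of a Kullback–Leibler inequality, we use the probability that the rare reward stays unseen, as Do and Nguyen [2026] do in their converse. This keeps information on the whole law of the regret.

**Theorem 2.1** (A constraint on the regret process)**.** For every strategy, every instance with $D>0$ and every $T\ge1$,
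$$\Lambda_T(r)\le W(T)+T^{1/p}.\tag{3}$$
Consequently, for every $y>0$,
$$\mathbb P(r(T)\le y)\le\big(e(1+qy)\big)^{1/q}\ \frac{W(T)+T^{1/p}}{T}.\tag{4}$$
On the instance $\underline\nu^\circ=(\delta_1,\delta_{-1},\dots,\delta_{-1})$, inequality (3) holds with $\Psi_T$ in place of $\Lambda_T$.

*Proof.* Fix an arm $a$, a number $\beta\in(0,1)$ and $M>2\sigma/\beta$. Obtain $\underline\nu'$ by replacing each reward of arm $a$ with $M$, independently with probability $\beta$. Run the strategy on both instances with the same internal randomness. Given the run on $\underline\nu$, no reward observed up to round $t$ is replaced with probability $(1-\beta)^{N_a(t)}$. In that case the two runs agree up to round $t$, so
$$\mathbb P_{\underline\nu'}(I_t\ne a)\ge\mathbb E_{\underline\nu}\big[(1-\beta)^{N_a(t)}\mathbf 1\{I_t\ne a\}\big].$$
In $\underline\nu'$, every arm other than $a$ has gap at least $\beta M-2\sigma$, and $\sigma(\underline\nu')\le(\sigma^p+\beta M^p)^{1/p}$. The ratio of these two bounds tends to $\beta^{1/q}$ as $M\to\infty$. Therefore
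$$W(T)\ge\beta^{1/q}\sum_{t\le T}\mathbb E_{\underline\nu}\big[(1-\beta)^{N_a(t)}\mathbf 1\{I_t\ne a\}\big].$$
The omitted rounds satisfy
$$\sum_{t\le T}(1-\beta)^{N_a(t)}\mathbf 1\{I_t=a\}\le\min\{T,1/\beta\}\le T^{1/p}\beta^{-1/q}.$$
Hence $\Lambda_T(N_a)\le W(T)+T^{1/p}$. By convexity, $(1-\beta)^{r(t)}\le\sum_a(\Delta_a/D)(1-\beta)^{N_a(t)}$ on every run, which proves (3).

Inequality (4) follows from (1), because $r$ is nondecreasing. On $\underline\nu^\circ$ we have $\sigma=1$ and $D=2(K-1)$, so $2(K-1)\mathbb E[r(T)]\le W(T)$. ∎

Since $1/p<q/(q+1)$, the last claim and (2) show that $T^{1/p}=o(W(T))$. A strategy with rate $\Phi$ therefore satisfies
$$W(T)+T^{1/p}\le(1+o(1))\Phi(T).\tag{5}$$

For a nondecreasing unbounded $g:\mathbb N\to[1,\infty)$, with $g(0)=0$, define the Stieltjes sum
$$J(\Phi,g)=\sum_{t\ge1}\frac{\Phi(t)}{t}\Big(g(t)^{1/q}-g(t-1)^{1/q}\Big).$$

**Theorem 2.2** (Trade-off along sample paths)**.** Consider a strategy with rate $\Phi(T)=o(T)$ and any instance with $D>0$.

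**(a)** For all $\theta,x>0$,
$$\limsup_{T\to\infty}\mathbb E\big[e^{-\theta r(T)/L(T)}\big]\le\theta^{-1/q},\qquad\limsup_{T\to\infty}\mathbb P\big(r(T)\le xL(T)\big)\le(eqx)^{1/q}.$$

**(b)** Let $\Phi_{dep}$ be a positive function. If $\limsup_T r(T)/\Phi_{dep}(T)\le1$ with probability at least $\pi$, then
$$\liminf_{T\to\infty}\frac{\Phi_{dep}(T)\,\Phi(T)^q}{T^q}\ge\frac{\pi^q}{eq}.$$

**(c)** If $\Phi$ is regular and $J(\Phi,g)<\infty$, then $r(T)/g(T)\to\infty$ almost surely.

*Proof.* (a) Take $\beta=1-e^{-\theta/L(T)}$. Since $L(T)\to\infty$, we have $T\beta^{1/q}\sim\theta^{1/q}\Phi(T)$. Since $r$ is nondecreasing,
$$T\beta^{1/q}\,\mathbb E\big[e^{-\theta r(T)/L(T)}\big]\le\Lambda_T(r).$$
Now (3) and (5) give the first bound. The second is (4) with $y=xL(T)$.

(b) Let $x'>x>\liminf_T\Phi_{dep}(T)/L(T)$, and take a subsequence along which $\Phi_{dep}\le xL$. With probability at least $\pi$, we have $r\le x'L$ eventually along this subsequence. Fatou's lemma and (a) give $\pi\le(eqx')^{1/q}$. Let $x'$ decrease to the lower limit.

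(c) Let $t(y)=\min\{t:g(t)\ge y\}$ and $T_j=t(2^j)$. Then
$$J(\Phi,g)=\int_0^\infty\frac{\Phi(t(y))}{t(y)}\,d\big(y^{1/q}\big).$$
The integrand is nonincreasing, so splitting the integral at the powers of two gives
$$J(\Phi,g)<\infty\iff\sum_{j\ge1}2^{j/q}\,\frac{\Phi(T_j)}{T_j}<\infty.\tag{6}$$
Fix $A>0$. If $r(T)\le Ag(T)$ for some $T\in[T_j,T_{j+1})$, then $r(T_j)\le A2^{j+1}$. By (4) and (5), this event has probability $O(2^{j/q}\Phi(T_j)/T_j)$. By the Borel–Cantelli lemma, it occurs for only finitely many $j$. As $A$ is arbitrary, the claim follows. ∎

Part (a) contains the known bound on the expectation. Indeed, Jensen's inequality with $\theta=e$ gives
$$\liminf_{T\to\infty}\frac{R_T(\underline\nu)}{L(T)}\ge\frac1{eq}\sum_i\Delta_i.\tag{7}$$

To illustrate (c), let $\Phi$ be regular and let $g=L/(\ln L)^\kappa$ for large $T$, with $\kappa\ge0$. Regularity gives $1\le L(t+1)/L(t)\le2^q$, so $L(T_j)\asymp2^jj^\kappa$. The terms in (6) are then of order $j^{-\kappa/q}$. Thus $J(\Phi,g)<\infty$ exactly when $\kappa>q$.

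## 3 Upper Bound

We now show that Theorem 2.1 lists the only obstructions. Any diverging schedule can be followed on all instances at once, at worst-case cost $(1+o(1))\Psi_T$. No regularity of its paths or of its law is needed.

The strategy combines forced exploration, as in Cowan and Katehakis [2020], with an empirical-moment bonus in the spirit of Audibert et al. [2009] and Bubeck et al. [2013]. Write
$$\bar X_{i,m}=\frac1m\sum_{l\le m}X_{i,l},\qquad V_{i,m}=\Big(\sum_{l\le m}|X_{i,l}|^p\Big)^{1/p},\qquad\lambda_m=1+\sqrt{3\ln m}.$$

**Strategy $\mathcal S(n)$.** Draw a schedule $n$ with values in $\{1,2,\dots\}$, independently of the rewards. In round $t$, proceed as follows, breaking ties by the smallest arm index.

- *Forced round.* If $\min_iN_i(t-1)<n(t)$, pull an arm with the fewest pulls.
- *Index round.* Otherwise, set $Z_t=\frac1{K-1}\sum_j|\bar X_{j,n(t)}|$ and pull an arm that maximizes
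$$U_i(t)=\bar X_{i,m}+4(1+q)\frac{\lambda_m^2V_{i,m}}{m}+Z_t\Big(\frac{\lambda_m^2}{m}\Big)^{1/q},\qquad m=N_i(t-1).$$

**Theorem 3.1** (Following a random schedule)**.**

**(a)** For every $T\ge1$, the strategy $\mathcal S(n)$ satisfies
$$W(T)\le\Psi_T(n)+11\sum_{t\le T}\mathbb E\big[n(t)^{-2/q}\big]+50\,q\,K^{1/q}T^{1/p}\ln^2(eT).$$

**(b)** Let $n$ be any finite-valued schedule with $n(t)\to\infty$ almost surely. Some strategy that draws $n$ has $W(T)\le(1+o(1))\Psi_T(n)$ and the following property. On every instance with $D>0$, almost surely, for all large $T$,
$$n\big(T-K\lceil n(T)\rceil\big)\le r(T)\le\lceil n(T)\rceil.\tag{8}$$

The proof uses two lemmas about a single arm with mean $\mu$ and $\mathbb E|X|^p\le\sigma^p$. Represent its rewards as $X_l=F(\xi_l)$, where $F$ is nonincreasing and the $\xi_l$ are independent and uniform on $(0,1)$. Put $Q=\max\{F,0\}$ and $s_m=\min_{l\le m}\xi_l$. Define
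$$v(s)=q\sup_{s<w<1}w^{1/p}Q(w),\qquad\beta_y=\sup\{s\in(0,1):v(s)>y\},$$
with $\sup\emptyset=0$. The function $v$ is nonincreasing, and $v\le q\sigma$.

After $m$ pulls, the unseen part of the upper tail has mean $\int_0^{s_m}Q$. The first lemma bounds it, after subtracting a bonus, by a mixture of the rare-reward alternatives of Section 2. The probabilities $\beta_y$ do not depend on $m$, which is why the schedule may be random.

**Lemma 3.2** (Reduction to rare rewards)**.** For all $s\in(0,1)$ and $z\ge v(s)$,
$$\int_0^sQ(w)\,dw-zs^{1/q}\le\int_0^\sigma\beta_y^{1/q}\,\mathbf 1\{y>z,\ \beta_y\le s\}\,dy.$$
Moreover, $\mu\le\sigma s^{1/q}+v(s)$.

*Proof.* Let $\omega(dw)=q^{-1}w^{-1/p}dw$, so that $\omega((0,s))=s^{1/q}$. Let $b=\min\{\beta_\sigma,s\}$.

On $(0,b)$ we have $v>\sigma$, and Hölder's inequality gives $\int_0^bQ\le\sigma b^{1/q}$. On $(b,s)$ we have $v\le\sigma$. Also, $qw^{1/p}Q(w)\le v(w)$ at every continuity point of $v$, hence almost everywhere. Therefore
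$$\int_0^sQ\le\int_0^s\min\{v,\sigma\}\,d\omega=\int_0^\sigma\min\{\beta_y,s\}^{1/q}\,dy.$$
The values $y\le z$ contribute at most $zs^{1/q}$. For $y>z\ge v(s)$ we have $\beta_y\le s$. This proves the first claim.

For the second claim, use $\int_0^sQ\le\sigma s^{1/q}$ and $\int_s^1Q\le v(s)\,\omega((s,1))\le v(s)$. ∎

**Lemma 3.3** (The bonus covers the observed part)**.** For each $m\ge1$ there is an event $\mathcal G_m$, of probability at least $1-2/m^2$, on which $s_m\le\lambda_m^2/m$ and
$$\mu\le\bar X_m+4(1+q)\frac{\lambda_m^2V_m}{m}+\int_0^{s_m}Q-v(s_m)s_m^{1/q}.$$

*Proof.* Write $\lambda=\lambda_m$. Let $C(w)=\#\{l\le m:\xi_l<w\}$ and $C'(w)=\#\{l\le m:\xi_l\ge1-w\}$.

If $B$ is binomial with parameters $(m,w)$, each of the events $\sqrt B\le\sqrt{mw}-x$ and $\sqrt B\ge\sqrt{mw}+x$ has probability at most $e^{-x^2}$ for $x\ge0$ [Okamoto, 1959]. This is Chernoff's bound combined with $\mathrm{kl}(w',w)\ge(\sqrt{w'}-\sqrt w)^2$. Apply it with $x=\lambda-1$ at the points $w=j/m$, $1\le j\le m$. Rounding to this grid shows that, with probability at least $1-2/m^2$,
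$$\sqrt{mw}\le\sqrt{C(w)}+\lambda,\qquad\sqrt{C'(w)}\le\sqrt{mw}+\lambda\qquad\text{for all }w\in[0,1].\tag{9}$$
Let $\mathcal G_m$ be this event. Since $C(s_m)=0$, it gives $s_m\le\lambda^2/m$.

For $x\ge0$, let $c_+(x)$ and $c_-(x)$ count the samples above $x$ and below $-x$. We have $c_+(x)\ge C(\mathbb P(X>x))$ and $c_-(x)\le C'(\mathbb P(X<-x))$. So (9) yields
$$m\mathbb P(X>x)\le c_++2\lambda\sqrt{c_+}+\lambda^2,\qquad m\mathbb P(X<-x)\ge c_--2\lambda\sqrt{c_-}.$$
Integrate the first inequality over $[0,Q(s_m)]$ and the second over $[0,\infty)$. Since $\int_{Q(s_m)}^\infty\mathbb P(X>x)\,dx\le\int_0^{s_m}Q$, we obtain
$$m\mu\le m\bar X_m+2\sqrt2\,\lambda\int_0^\infty\sqrt{c_++c_-}\,dx+\lambda^2Q(s_m)+m\int_0^{s_m}Q.$$
Let $x_1\ge\dots\ge x_m$ be the ordered absolute values of the samples. By Cauchy–Schwarz and $p\le2$,
$$\int_0^\infty\sqrt{c_++c_-}\,dx=\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt{1+\ln m}\,\Big(\sum_kx_k^2\Big)^{1/2}\le\lambda V_m.$$
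Also $Q(s_m)\le V_m$. Thus $\mu\le\bar X_m+4\lambda^2V_m/m+\int_0^{s_m}Q$.

For $w>s_m$ we have $C(w)\ge1$, so (9) gives $mw\le4\lambda^2C(w)$. Since $V_m^p\ge C(w)Q(w)^p$, it follows that $v(s_m)\le q(4\lambda^2/m)^{1/p}V_m$. Multiplying by $s_m^{1/q}\le(\lambda^2/m)^{1/q}$ gives $v(s_m)s_m^{1/q}\le4q\lambda^2V_m/m$, which completes the proof. ∎

*Proof of Theorem 3.1.* We use the inequality of von Bahr and Esseen [1965]: martingale differences $d_t$ satisfy $\mathbb E|\sum_td_t|^p\le2\sum_t\mathbb E|d_t|^p$ for $1\le p\le2$.

**(a)** Fix an instance and an optimal arm $*$, and apply the notation of the lemmas to that arm. Put $d=D/(2(K-1))$, so that $0\le d\le\sigma$.

Each arm is pulled in at most $n(T)$ forced rounds. These rounds therefore cost at most $D\,\mathbb E[n(T)]\le d\,\Psi_T(n)$.

Let $\mathcal E_t=\bigcap_{m\ge n(t)}\mathcal G_m$. In an index round, $U_{I_t}(t)\ge U_*(t)$, so
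$$\Delta_{I_t}\le2\sigma\mathbf 1_{\mathcal E_t^c}+\big(\mu^*-U_*(t)\big)_+\mathbf 1_{\mathcal E_t}+\big(U_{I_t}(t)-\mu_{I_t}\big)_+.\tag{10}$$

*The first two terms of (10).* Condition on $n$ and write $k=n(t)$. The first term has expectation at most $8\sigma/k\le8\sigma k^{-2/q}$.

For the second term, let $m=N_*(t-1)\ge k$ and $z=v(s_m)+Z_t$. On $\mathcal E_t$, Lemma 3.3 gives $\mu^*-U_*(t)\le\int_0^{s_m}Q-zs_m^{1/q}$. Apply Lemma 3.2, split its integral at $y=d$, and use $s_m\le s_k$:
$$\mu^*-U_*(t)\le\int_d^\sigma\beta_y^{1/q}\mathbf 1\{\beta_y\le s_k\}\,dy+s_k^{1/q}(d-z)_+.$$
Let $\zeta=\frac1{K-1}\sum_{j\ne*}|\bar X_{j,k}-\mu_j|$. The second claim of Lemma 3.2 gives
$$2d=\mu^*-\frac1{K-1}\sum_{j\ne*}\mu_j\le\sigma s_m^{1/q}+v(s_m)+Z_t+\zeta.$$
Hence $(d-z)_+\le\frac12(\sigma s_k^{1/q}+\zeta)$.

The variable $\zeta$ is independent of $s_k$, and $\mathbb E\zeta\le4\sigma k^{-1/q}$ by the von Bahr–Esseen inequality. Also $\mathbb P(s_k\ge\beta)=(1-\beta)^k$ and $\mathbb Es_k\le1/k$. By Jensen's inequality and $q\ge2$, the first two terms of (10) contribute at most
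$$\int_d^\sigma\beta_y^{1/q}(1-\beta_y)^{n(t)}\,dy+11\sigma\,n(t)^{-2/q}$$
in conditional expectation. Now average over $n$ and sum over $t$. Since $\beta_y$ depends only on the instance, the integrals total at most $(\sigma-d)\Lambda_T(n)$. Together with the forced rounds, they cost at most $\sigma\Psi_T(n)$.

*The last term of (10).* Let $\ell=\ln(eT)$, so that $\lambda_m^2\le6\ell$ for $m\le T$. Write $N_i=N_i(T)$, $S_{i,m}=m(\bar X_{i,m}-\mu_i)$ and $Z^*=\sup_tZ_t$. The index rounds that select arm $i$ use distinct sample sizes $m<N_i$. Their total contribution is therefore at most
$$\ell\max_{m\le N_i}|S_{i,m}|+24(1+q)\ell^2V_{i,N_i}+p\sqrt{6\ell}\,Z^*N_i^{1/p}.$$
We bound the three random quantities in turn.

- The process $t\mapsto S_{i,N_i(t)}$ is a martingale. Doob's $L^p$ inequality and the von Bahr–Esseen inequality give $\mathbb E\max_{m\le N_i}|S_{i,m}|\le4q\sigma(\mathbb EN_i)^{1/p}$.
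- Wald's identity and Jensen's inequality give $\mathbb EV_{i,N_i}\le\sigma(\mathbb EN_i)^{1/p}$.
- Sample means form a reverse martingale, so Doob's inequality gives $\mathbb EZ^*\le2q\sigma$.

Both $\sum_iN_i^{1/p}$ and $\sum_i(\mathbb EN_i)^{1/p}$ are at most $K^{1/q}T^{1/p}$. The last term of (10) thus contributes at most $50q\sigma\ell^2K^{1/q}T^{1/p}$ in total. This proves (a).

**(b)** Choose increasing integers $t_k\ge2^k$ with $\mathbb P(n(t_k)<k)\le2^{-k}$, and set
$$n'(t)=\max\big\{1,\ \lceil n(t)\rceil,\ \#\{k\ge1:t_k\le t\}\big\}.$$
By the Borel–Cantelli lemma, almost surely $n'(t)=\lceil n(t)\rceil$ for all large $t$. Also $\Psi_T(n')\le\Psi_T(n)+O(\ln T)$. We run $\mathcal S(n')$.

Fix $j_0\ge1$. For $t\ge t_{2^{j_0}}$ we have $n'(t)\ge2^{j_0}$. Splitting the values of $n'(t)$ into dyadic ranges and using (1),
$$\sum_{t\le T}\mathbb E\big[n'(t)^{-2/q}\big]\le t_{2^{j_0}}+\sum_{j\ge j_0}2^{-2j/q}\sum_{t\le T}\mathbb P\big(n(t)\le2^{j+1}\big)\le t_{2^{j_0}}+C_q2^{-j_0/q}\Lambda_T(n).$$
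Since $j_0$ is arbitrary, (2) shows that both error terms in (a) are $o(\Psi_T(n))$.

Now fix an instance. Almost surely $\bar X_{i,m}\to\mu_i$, $V_{i,m}=O(m^{1/p})$ and $Z^*<\infty$. In an index round every arm has at least $n'(t)$ samples, so $U_i(t)\to\mu_i$ along index rounds. Suboptimal arms are therefore selected in only finitely many index rounds. It follows that each of them has $N_i(T)\le n'(T)$ for all large $T$.

For the lower bound in (8), we may assume $T>Kn'(T)$. Consider the last $Kn'(T)$ rounds up to $T$. If one of them is an index round, every arm has at least $n'(T-Kn'(T))$ pulls. Otherwise all of them are forced, and each block of $K$ forced rounds raises $\min_iN_i$ by at least one. Every arm then has at least $n'(T)$ pulls. ∎

## 4 Tightness

Theorem 3.1 reduces the converse of Theorem 2.2 to the construction of schedules. We first record one estimate. Let $\Phi$ be regular, and suppose that $n(t)\ge AL(t)$ for all $t>t_0$. For $t\le T$ we have $L(t)\ge(t/\Phi(T))^q$. Comparing the sum with an integral and using $\int_0^\infty e^{-w^q}dw\le1$ gives
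$$\Lambda_T(n)\le t_0+A^{-1/q}\Phi(T).\tag{11}$$
In particular, the schedule $n=L$ shows that a regular $\Phi$ is the rate of some strategy whenever $\Phi(T)^{q+1}\ge2(K-1)T^q$ for large $T$.

The next theorem completes a lower-class test of the kind known for random walks [Dvoretzky and Erdős, 1951]. It applies to every attainable regular rate, including those of the minimal order $T^{q/(q+1)}$.

**Theorem 4.1** (The integral test is exact)**.** Let $\Phi$ be regular and be the rate of some strategy. Let $g:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. If $J(\Phi,g)=\infty$, there is a strategy with rate $\Phi$ such that, on every instance with $D>0$,
$$\liminf_{T\to\infty}\frac{r(T)}{g(T)}=0\qquad\text{almost surely.}$$

*Proof.* Let $n_0$ have the law of the regret process of the given strategy on $\underline\nu^\circ$. By Theorem 2.1 and (5), $\Psi_T(n_0)\le(1+o(1))\Phi(T)$. By (4) and monotonicity, $n_0(t)\to\infty$ almost surely. We insert random pauses into $n_0$.

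With $T_j$ as in (6), define
$$b_j=\min\Big\{1,\ 2^{j/q}\frac{\Phi(T_j)}{T_j}\Big\},\qquad A_j=3+\sum_{i\le j}b_i,\qquad h_j=\frac{2^j}{A_j},\qquad\pi_j=b_jA_j^{-2/q}.$$
By (6), $A_j\to\infty$. The Abel–Dini theorem then gives $\sum_jb_j/A_j=\infty$, so $\sum_j\pi_j=\infty$. We also have
$$h_{j+1}\ge\tfrac32h_j,\qquad\pi_j\le A_j^{-1/q}h_j^{1/q}\,\frac{\Phi(T_j)}{T_j}.$$
Draw independent Bernoulli variables $B_j$ with means $\pi_j$, and set
$$c(t)=\inf\{h_j:B_j=1,\ T_j\ge t\},\qquad n=\min\{n_0,c\}.$$
The schedule $c$ is nondecreasing and tends to infinity. It satisfies
$$\Lambda_T(c)\le\sup_{0<\beta<1}\ \sum_j\pi_j\min\{T,T_j\}\,\beta^{1/q}e^{-\beta h_j}.$$
Regularity gives $\min\{T,T_j\}\,\Phi(T_j)/T_j\le\Phi(T)$. Since the $h_j$ grow geometrically, $\sum_j(\beta h_j)^{1/q}e^{-\beta h_j}\le C_q$ for every $\beta$. Thus, for every $j_0$,
$$\Lambda_T(c)\le\sum_{j<j_0}T_j+C_qA_{j_0}^{-1/q}\Phi(T).$$
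As $\Phi(T)\to\infty$ by (2), this shows $\Lambda_T(c)=o(\Phi(T))$. Therefore $\Psi_T(n)\le(1+o(1))\Phi(T)$, and Theorem 3.1(b) yields a strategy with rate $\Phi$.

By the second Borel–Cantelli lemma, $B_j=1$ for infinitely many $j$. For all large such $j$, inequality (8) gives $r(T_j)\le h_j+1\le g(T_j)/A_j+1$. ∎

We finally describe the possible distributions of the regret. Convergence in law is taken in the compact space $[0,\infty]$.

**Theorem 4.2** (Limit laws)**.** Let $\Phi$ be regular with $\Phi(T)/T^{q/(q+1)}\to\infty$. Let $Y$ be a random variable in $[0,\infty]$.

**(a)** The ratio $r(T)/L(T)$ converges in law to $Y$ along a subsequence, for some strategy with rate $\Phi$ and some instance with $D>0$, if and only if
$$\mathbb E\big[e^{-\theta Y}\big]\le\theta^{-1/q}\qquad\text{for all }\theta>0.\tag{12}$$

**(b)** Let $\Phi(T)=aT^\alpha$ with $a>0$ and $q/(q+1)<\alpha<1$, and put $\gamma=q(1-\alpha)$. Convergence along the full sequence is possible if and only if
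$$\int_0^1\mathbb E\big[e^{-\theta w^\gamma Y}\big]\,dw\le\theta^{-1/q}\qquad\text{for all }\theta>0.\tag{13}$$

In each case, when the condition holds, one strategy achieves the convergence almost surely on every instance with $D>0$.

*Proof. Necessity.* Condition (12) follows from Theorem 2.2(a). For (13), take $\beta=1-e^{-\theta/L(T)}$ in (3) and use (5) to obtain
$$\int_0^1\mathbb E\big[e^{-\theta r(\lceil wT\rceil)/L(T)}\big]\,dw\le(1+o(1))\,\theta^{-1/q}.$$
For each $w>0$, the ratio $r(\lceil wT\rceil)/L(T)$ converges in law to $w^\gamma Y$. Bounded convergence gives (13).

*Sufficiency.* Letting $\theta\to\infty$ in either condition shows that $Y>0$ almost surely. The growth assumption on $\Phi$ means that $L=o(\Phi)$. So the deterministic schedule $n_0=\sqrt{L\Phi}$ satisfies $L=o(n_0)$ and $n_0=o(\Phi)$. By (11), $\Lambda_T(n_0)=o(\Phi(T))$.

In both parts we draw $Y$ and apply Theorem 3.1(b) to $n=\min\{n_0,c\}$ for a suitable diverging schedule $c$. The resulting strategy has rate $\Phi$ provided that $\Lambda_T(c)\le(1+o(1))\Phi(T)$. Note also that $n(T)=o(T)$.

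For (b), take $c(t)=YL(t)$. By monotonicity and (13),
$$\sum_{t\le T}\mathbb E\big[e^{-\beta YL(t)}\big]\le T\int_0^1\mathbb E\big[e^{-\beta L(T)w^\gamma Y}\big]\,dw\le\beta^{-1/q}\Phi(T).$$
Hence $\Lambda_T(c)\le\Phi(T)$, and (8) gives $r(T)/L(T)\to Y$ almost surely.

For (a), set $\tau_0=0$ and choose integers $S_j>\tau_{j-1}$ and $\tau_j\ge2S_j$ inductively so that
$$\Phi(S_j)\ge j\sum_{1\le i<j}\Phi(\tau_i),\qquad S_j\,\frac{\Phi(\tau_j)}{\tau_j}\le1.$$
Take $c(t)=YL(\tau_j)$ for $\tau_{j-1}<t\le\tau_j$. Condition (12) gives $\beta^{1/q}\,\mathbb E[e^{-\beta YL(\tau_i)}]\le\Phi(\tau_i)/\tau_i$. Thus, for $\tau_{j-1}<T\le\tau_j$ and $j\ge2$,
$$\Lambda_T(c)\le\sum_{1\le i<j}\Phi(\tau_i)+T\,\frac{\Phi(\tau_j)}{\tau_j}.$$
If $T\ge S_j$, the right side is at most $(1+1/j)\Phi(T)$. If $T<S_j$, it is at most $(1+\frac1{j-1})\Phi(\tau_{j-1})+1$. In both cases it is at most $(1+o(1))\Phi(T)$.

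For $\tau_j/2\le t\le\tau_j$ we have $L(t)\ge2^{-q}L(\tau_j)$. So $n(t)/L(\tau_j)\to Y$ uniformly on this range, and (8) gives $r(\tau_j)/L(\tau_j)\to Y$ almost surely. ∎

Under the assumptions of Theorem 4.2, the constants of Theorem 2.2 cannot be improved. For $0<x\le1/(eq)$, let $Y=x$ with probability $\pi=(eqx)^{1/q}$, and $Y=\infty$ otherwise. This law satisfies (12), with equality at $\theta=1/(qx)$. Varying $x$ shows that the bounds in Theorem 2.2(a) are sharp. On the event $Y=x$ the schedule is a deterministic sequence, and taking it as $\Phi_{dep}$ gives equality in Theorem 2.2(b).

For $x=1/(eq)$, the run on $\underline\nu^\circ$ is deterministic and attains equality in (7). Genalti and Metelli [n.d.] state that bound with the constant $1/16$, while their Equation (5) evaluates to $8^{-q}/2$. The value $1/16$ cannot hold for $\epsilon\le1/5$, where $eq>16$.

The upper bound (8) holds almost surely, and we do not claim it in expectation. The two notions can differ. For $\Phi(T)=T/\ln\ln T$ at large $T$, the schedule $L$ gives $r(T)\le(\ln\ln T)^q+1$ eventually on every instance. No strategy has expected regret of that order on all instances [Ashutosh et al., 2021].

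As an example, take $\epsilon=1$ and $\Phi(T)=T^{3/4}$. The earlier bound says that the expected regret is at least of order $\sqrt T$. Theorem 2.2 adds that the pseudo-regret is below $xD\sqrt T$ with probability at most $\sqrt{2ex}+o(1)$. It also shows that, for every $\delta>0$, the pseudo-regret eventually exceeds $\sqrt T/(\ln T)^{2+\delta}$ almost surely. By Theorem 4.1, the last statement fails for $\delta=0$.

## References

K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. In *International Conference on Artificial Intelligence and Statistics*, pages 622–630. PMLR, 2021.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

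W. Cowan and M. N. Katehakis. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences*, 34(3):406–428, 2020.

N. T. Do and D. H. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv preprint arXiv:2611.12140*, 2026.

A. Dvoretzky and P. Erdős. Some problems on random walk in space. In *Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 353–367, 1951.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. *arXiv preprint arXiv:2210.05660*, 2022.

G. Genalti and A. M. Metelli. A regret lower bound for u-adaptive heavy-tailed bandits. Technical note, Politecnico di Milano, n.d.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv preprint arXiv:2607.29460*, 2026.

P. Gupta, A. Sethi, and S. Agrawal. Reliable scale-free bandits via empirical likelihood. *arXiv preprint arXiv:2610.18055*, 2026.

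H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *arXiv preprint arXiv:2006.03378*, 2020.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.
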